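# How Long Must Hidden Sampling Parameters Stay Fixed? A Sharp Limit for LLM Tamper Detection on Fixed Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) detects tampering with an open-weights LLM while treating hidden temperature, logit bias and truncation as benign, provided that they never change during the audit. We determine how far this proviso can be weakened. In each of $N$ rounds, an auditor sends $m$ fixed prompts and records which of $k$ fixed probe tokens, if any, is generated first. The hidden parameters follow a schedule, chosen in advance, whose changes fall between rounds at unknown times at least $L$ rounds apart. Let $D=(m-1)(k-1)\ge2$. For almost every table of expected logits, and for tampered providers that keep the probe probabilities and the inverse temperature above a small fixed constant, the smallest detectable tampering $\delta^\star$ satisfies

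$$\log(1/\delta^\star)=(1+o(1))\min\Big\{(D-1)\kappa L^D\log L,\ \tfrac12\log N\Big\}\qquad(L,N\to\infty),$$

where $\kappa$ is the volume of an explicit polytope. With three prompts and two tokens, the rate $N^{-1/2+o(1)}$ survives down to $L\sim\sqrt{4\log N/(3\log\log N)}$ and no further. The lower bound constructs tampered and untampered providers whose infinite transcripts have exactly the same law. The matching test controls its false-positive rate in finite samples, with no bound on an untampered provider's parameters.

## 1 Introduction

**Problem context.** An auditor of a hosted LLM has to tell a changed model from a changed sampler. Anonymous (2026) does so for seventeen standard sampling parameters. For tokens that are absent from the prompt and survive truncation, only temperature and logit bias affect the odds of one token against another. Comparing several prompts eliminates both. The resulting Temperature Test and Logit Bias Delta Test have a vanishing false-positive rate (FPR) and estimation error of order $N^{-1/2}$. Under an absolutely continuous prior, they detect IID tampering almost surely.

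These guarantees require the hidden parameters to be constant throughout the audit. A user can no more verify that constancy than the values themselves. If every temperature is benign, then retuning the temperature should be benign too. We ask how often a provider can be allowed to retune before detection becomes impossible.

Other auditors also accommodate benign variation. RESF allows an unknown temperature (Hu et al., 2025), IRIS excludes decoding changes from its targets (Zhang et al., 2026), and API-TAIL treats honest serving as a composite null (Mei et al., 2026). We know of no earlier bound on how long the parameters must stay fixed.

Statistically, this is an incidental parameter problem (Neyman and Scott, 1948). Conditioning on token totals removes a changing logit bias, as in Rasch (1960), but does not remove a changing temperature. Bonhomme (2012) seeks moment conditions that remove nuisance parameters exactly. Dhaene and Weidner (2023) and Beyhum et al. (2026) develop approximate corrections for panels, where the blocks sharing a parameter are observed. Here the blocks are hidden, and we seek the limit for all procedures.

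The closest mathematical antecedent is Coman and Poletsky (2010). For Diophantine $\theta$, they consider polynomials of degree $n$ bounded by one on $\{(e^w,e^{\theta w}):|w|\le1\}$. They show that the largest possible value on the unit bidisk is $\exp(\frac12n^2\log n+O(n^2))$. Our Lemma 4 adapts their annihilating-operator argument.

**Contributions.** All results concern first-token audits on fixed probes, against schedules chosen in advance.

1. For generic logits and large $L$, any tampering below $\exp(-(1+o(1))(D-1)\kappa L^D\log L)$ can be hidden from an audit of unlimited length. The provider restricts its output to the probe tokens and varies temperature and bias within any fixed small range (Theorem 5).
2. One test matches this exponent, including its leading constant, against tampered providers satisfying the visibility condition of Section 2.1 (Theorem 2). Its FPR bound holds in finite samples and needs neither visibility nor genericity (Theorem 7).
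3. Visibility is needed. Without it, tampering of size $L^{-D-o(1)}$ can be hidden for generic logits. With three prompts, two tokens and no further truncation, the hiding region is an interval between consecutive Farey fractions (Theorem 6).

## 2 Problem Setting

### 2.1 Threat Model

Fix $m\ge2$ prompts and $k\ge2$ *probe tokens* that occur in none of them. Assume $D=(m-1)(k-1)\ge2$. The demonstration in Anonymous (2026) has $m=3$ and $k=2$. Let $z=(z_{jt})$ and $\tilde z=(\tilde z_{jt})$ be the $m\times k$ tables of first-token logits of the expected and served models. The auditor knows $z$ and records any non-probe token as $\bot$.

A *setting for $z$* is a family $p=(p_1,\dots,p_m)$ of distributions on $\{1,\dots,k,\bot\}$ such that

$$p_j(t)=\gamma_j\,\mathbf 1\{t\in S_j\}\,e^{\beta z_{jt}+b_t}\qquad(1\le t\le k).\tag{1}$$

The inverse temperature $\beta>0$, the biases $b_t\in\mathbb R$, the normalizers $\gamma_j>0$ and the surviving sets $S_j$ are otherwise arbitrary. By Theorem 4 and Corollary 5 of Anonymous (2026), that paper's standard sampling parameters always produce distributions of this form. Settings for $\tilde z$ are defined in the same way.

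We assume the following.

**(1)** The audit has $N$ rounds. In round $i$, every prompt is answered once under a common setting $p^{(i)}$.

**(2)** The *schedule* $(p^{(i)})_i$ is fixed, or drawn at random, before the audit. Given the schedule, all responses are independent.

**(3)** Call $\tau$ a *change time* if $p^{(\tau)}\ne p^{(\tau+1)}$. The schedule has *hold time* $L$, meaning that distinct change times differ by at least $L$. The auditor knows $L$ but not the change times.

An *untampered* provider uses any such schedule of settings for $z$. To guarantee detection, we require a tampered provider's settings for $\tilde z$ to be *$\rho$-visible*:

$$\beta\ge\rho,\qquad p_j(t)\ge\rho\quad\text{for all }j\le m,\ t\le k.$$

Here logits are normalized as in Section 3. Untampered providers need not satisfy this condition.

### 2.2 Threat Model Discussion

Some condition like visibility is unavoidable, since a provider that suppresses the probes, or uses an enormous temperature, reveals almost nothing about its logits. Section 5.2 shows what happens when $\rho$ is not fixed.

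**Example.** One change of temperature already triggers the Temperature Test. Let two tokens have logit gaps $0$, $\log2$ and $2\log2$ on three prompts, with no bias and no other tokens. Use temperature $1$ for half of the audit and $1/2$ for the rest. The pooled odds tend to $1$, $11/4$ and $74/11$. The two temperature estimates therefore tend to the unequal values $\log2/\log(11/4)$ and $\log2/\log(296/121)$. This provider is tampered by definition in Anonymous (2026), and untampered here.

## 3 Definitions and Conventions

**Size of tampering.** The *contrast* of $z$ is the vector $x\in\mathbb R^D$ with entries

$$x_{jt}=z_{jt}-z_{j1}-z_{1t}+z_{11}\qquad(j,t\ge2).$$

Define $\tilde x$ from $\tilde z$ likewise, and assume that both are nonzero. Positive rescaling, row shifts and column shifts do not change a table's set of settings. We therefore normalize so that $\|x\|_2=\|\tilde x\|_2=1$ and $\tilde z-z$ vanishes on the first row and column. The *size of the tampering* is

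$$\delta=\|\tilde x-x\|_2 .$$

Thus $|\tilde z_{jt}-z_{jt}|\le\delta$. Moreover, $\delta=0$ exactly when the models agree on the probes up to temperature, bias and normalization.

**Generic logits.** We call $x$ *generic* if for every $\eta>0$ there is $c>0$ such that

$$|\langle n,x\rangle|\ge c\,\|n\|_2^{1-D-\eta}\qquad\text{for all }n\in\mathbb Z^D\setminus\{0\}.$$

Almost every unit vector is generic, by the Borel–Cantelli lemma. Indeed, with $c=1$ the inequality for $n$ fails on a set of measure $O(\|n\|_2^{-D-\eta})$.

**Plain settings.** A setting is *plain* if every probe survives and $\bot$ has probability zero. It needs only temperature, logit bias and a structured-output mask that admits the probes. Taking $b_1=0$, we parametrize it by $\omega=(\beta,b_2,\dots,b_k)\in\Omega=(0,\infty)\times\mathbb R^{k-1}$.

**Resolution.** Fix $\alpha\in(0,1/2)$. Fix $\rho>0$ small enough that some plain setting for $z$ satisfies the visibility inequalities strictly. The *resolution* $\delta^\star(L,N)$ is the infimum of those $\delta$ for which some test does both of the following:

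- It flags every untampered provider with probability at most $\alpha$.
- It flags every $\rho$-visible provider with tampering of size at least $\delta$ with probability at least $1-\alpha$.

Constants and $o(1)$ terms may depend on $m,k,z,\rho,\alpha$ and other fixed quantities. They never depend on $\tilde z$ or on the schedule.

**Count tables.** A *table of order $\ell$* is an $m\times k$ matrix $v$ of nonnegative integers whose row sums are all $\ell$. A *fibre* consists of all such tables with given column sums. An $\ell$-round transcript containing only probes has a table of counts $v$. Under a constant setting $p$, its probability is

$$p^v=\prod_{j,t}p_j(t)^{v_{jt}}.$$

For $n\in\mathbb Z^D$, let $\hat n$ be the unique matrix with zero row and column sums whose entries with $j,t\ge2$ are $n$. Two tables in one fibre differ by some $\hat n$, and $\langle\hat n,z\rangle=\langle n,x\rangle$. If all entries of $v$ and $v+\hat n$ are positive, then every setting for $z$ satisfies

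$$p^{v+\hat n}=p^v\,e^{\beta\langle n,x\rangle}.\tag{2}$$

To see this, note that the $\gamma_j$ and $b_t$ cancel when all probes survive, and otherwise both sides vanish. For plain settings, (2) holds for any two tables in a fibre.

**The exponent.** Consider the nonnegative real $m\times k$ matrices with row sums one and prescribed column sums. They form a polytope in the $D$ coordinates $j,t\ge2$. Let $\kappa>0$ be its largest volume over all choices of column sums, and put

$$\Lambda(\ell)=(D-1)\,\kappa\,\ell^D\log\ell .$$

For $m=3$ and $k=2$, the largest polytope is $\{(u_1,u_2)\in[0,1]^2:\frac12\le u_1+u_2\le\frac32\}$, so $\kappa=3/4$.

**Lemma 1.** ***(i)*** *Every fibre of order $\ell$ has at most $(\kappa+o(1))\ell^D$ tables. Some fibre has $(\kappa+o(1))\ell^D$ tables whose entries are all at least $2$.* ***(ii)*** *If $x$ is generic, the numbers $\langle v,z\rangle$ within a fibre are pairwise at least $g_\ell$ apart, where $g_\ell=\ell^{1-D-o(1)}$.*

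*Proof.* **(i)** A fibre is the set of integer points of a polytope in $[0,\ell]^D$ of volume at most $\kappa\ell^D$. For a convex subset of this cube, the number of integer points differs from the volume by $O(\ell^{D-1})$. Now scale the optimal column sums by $\ell$, round them to integers with the same total, and require all entries to be at least $2$. This moves each defining inequality by $O(1)$, which changes the volume by $O(\ell^{D-1})$.

**(ii)** Each difference is $\langle n,x\rangle$ with $0<\|n\|_\infty\le\ell$. □

## 4 Core Formal Guarantees

**Theorem 2 (Resolution under changing parameters).** *In the model of Sections 2–3, fix $\rho$ and $\alpha$, and let $x$ be generic. As $L,N\to\infty$ at any relative speed,*

$$\log\frac1{\delta^\star(L,N)}=(1+o(1))\min\Big\{\Lambda(L),\ \tfrac12\log N\Big\}.$$

The proof is completed in Section 6.3. Substitution gives the critical hold time.

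**Corollary 3.** *Under the same assumptions, let*

$$L_c(N)=\left(\frac{D\log N}{2(D-1)\kappa\log\log N}\right)^{1/D}.$$

*If $L/L_c(N)\to\theta\in(0,\infty)$, then $\delta^\star(L,N)=N^{-\min\{\theta^D,1\}/2+o(1)}$.*

**Remark.** Parameters that may change every $L_c(N)$ rounds therefore allow the same exponent as parameters that never change. Shortening that interval by any constant factor costs a power of $N$.

## 5 Undetectable Tampered Model Configurations

Let $s_t(v)$ be the $t$-th column sum of a table $v$ of order $L$. Under the plain setting $\omega$, a transcript with table $v$ has probability

$$f_v(\omega)=\frac{\exp\big(\beta\langle v,z\rangle+\sum_{t\ge2}s_t(v)b_t\big)}{Z(\omega)},\qquad Z(\omega)=\prod_j\Big(\sum_te^{\beta z_{jt}+b_t}\Big)^L .$$

Define $\tilde f_v$ and $\tilde Z$ from $\tilde z$ in the same way.

### 5.1 Spoofing with Small Parameter Changes

Let $K\subset\Omega$ be a fixed compact box with nonempty interior. Write $\mathbb E_K$ for the uniform average over $K$.

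**Lemma 4.** *If $x$ is generic, then, uniformly over real coefficients $(c_v)$,*

$$\mathbb E_K\Big|\sum_vc_vf_v\Big|\ge e^{-(1+o(1))\Lambda(L)}\max_v|c_v| .$$

See Appendix A.1 for the proof. The usual duality behind moment matching turns this estimate into a spoofing strategy.

**Theorem 5 (Exact spoofing).** *Let $x$ be generic and $\eta>0$. For all large $L$ and every $\tilde z$ with $\delta\le e^{-(1+\eta)\Lambda(L)}$, there are random schedules for $z$ and for $\tilde z$ whose infinite transcripts have the same law. Both have hold time $L$ and use only plain settings with parameters in $K$.*

*Proof.* Put $a_v=\mathbb E_K(\tilde f_v-f_v)$. On $K$, the two laws of a single response are $O(\delta)$ apart in $\ell_1$. There are $mL$ independent responses, so $\sum_v|a_v|=O(L\delta)$. For large $L$, Lemma 4 gives

$$\sum_vc_va_v\le O(L\delta)\max_v|c_v|\le\mathbb E_K\Big|\sum_vc_vf_v\Big|\qquad\text{for every }c.$$

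The right side is the support function of the compact convex set

$$\big\{(\mathbb E_K[\psi f_v])_v:\ \psi:K\to[-1,1]\text{ measurable}\big\}.$$

Hence $(a_v)$ belongs to that set. In other words, some such $\psi$ satisfies

$$\mathbb E_K[(1+\psi)f_v]=\mathbb E_K\tilde f_v\qquad\text{for all }v.$$

Summing over all transcripts shows that $1+\psi\ge0$ is a probability density with respect to the uniform law on $K$.

Let each provider draw a fresh independent $\omega$ every $L$ rounds. The tampered provider draws it uniformly, and the untampered provider draws it with density $1+\psi$. Both produce IID blocks, with the same block law. □

**Remark.** The spoofable models fill a neighbourhood of $z$. The almost-sure detection guarantee of Anonymous (2026, Theorem 3) therefore cannot extend to any finite hold time, for any test on these probes with vanishing FPR.

### 5.2 Spoofing with Extreme Parameters

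Call $n\neq0$ *admissible* if $\hat n$ is a difference of two tables of order $L$.

**Theorem 6 (Order criterion).** ***(i)*** *If $\langle n,x\rangle\langle n,\tilde x\rangle>0$ for every admissible $n$, then some finite mixture of plain settings for $z$ has the same $L$-round law as some finite mixture of plain settings for $\tilde z$.* ***(ii)*** *If this product is negative for some admissible $n$, no two such mixtures agree.*

See Appendix A.2 for the proof.

**Remark.** For generic $x$, part (i) applies whenever $\delta<g_L/(\sqrt D\,L)=L^{-D-o(1)}$. Redrawing the setting every $L$ rounds then hides the tampering forever. Theorem 2 would thus fail if $\rho$ could shrink freely with $L$.

**Example.** Let $m=3$ and $k=2$, and write $x=(x_1,x_2)$. Suppose $0<x_1<x_2$ and $0<\tilde x_1<\tilde x_2$. Admissibility means $|n_1|,|n_2|,|n_1+n_2|\le L$. The hypothesis of (i) says that $x_1/x_2$ and $\tilde x_1/\tilde x_2$ lie strictly between the same two consecutive fractions with denominator at most $L$.

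## 6 A Matching Tamper-Detection Test

Let $P_\ell(p)$ be the law of $\ell$ rounds under a constant setting $p$. Let $\mathcal H_\ell$ be the convex hull of these laws over all settings for $z$. Let $\mathcal T_\ell$ be their convex hull over all $\rho$-visible settings for $\tilde z$. Put

$$d_\ell(\tilde z)=\inf\{\|H-\tilde H\|_1:H\in\mathcal H_\ell,\ \tilde H\in\mathcal T_\ell\}.$$

Dropping a round cannot increase distance, so $d_\ell$ is nondecreasing in $\ell$.

### 6.1 Cancelling Unknown Change Times

A window that straddles a change need not have its law in $\mathcal H_\ell$, and the auditor does not know which windows straddle. We cancel their contribution by a form of Richardson extrapolation.

Fix $\ell\le L$ with $N\ge2\ell$. For $1\le i\le N-\ell$ and $1\le s\le\ell$, take rounds $i,\dots,i+\ell$ and delete round $i+s$. Let $U_{i,s}$ be the point mass at the resulting $\ell$-round transcript. With $G=(k+1)^{m\ell}$, define

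$$\widehat H=\frac1{N-\ell}\sum_{i=1}^{N-\ell}\Big(\ell\,U_{i,\ell}-\sum_{s=1}^{\ell-1}U_{i,s}\Big),\qquad r_N=14\,G\ell^2\sqrt{\frac{\log(2G/\alpha)}N}.$$

**Detection rule.** Flag the provider if the $\ell_1$ distance from $\widehat H$ to $\mathcal H_\ell$ exceeds $r_N$.

**Theorem 7 (Finite-sample guarantees).** *For any $z$ and any $\ell\le\min\{L,N/2\}$, this rule has FPR at most $\alpha$. It flags every $\rho$-visible provider with $d_\ell(\tilde z)>2r_N$ with probability at least $1-\alpha$.*

*Proof.* Condition on the schedule, and let $\bar H=(N-\ell)^{-1}\sum_{i=1}^{N-\ell}P_\ell(p^{(i)})$. This lies in $\mathcal H_\ell$ for an untampered provider and in $\mathcal T_\ell$ for a visible tampered one. It suffices to show that $\|\widehat H-\bar H\|_1\le r_N$ with probability at least $1-\alpha$.

Window $i$ straddles a change time $\tau$ if $i\le\tau<i+\ell$. Since $\ell\le L$, it straddles at most one. If it straddles none, its summand has mean $P_\ell(p^{(i)})$.

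Fix a change time $\tau$. Let $E_r$ be the law of $r$ rounds under $p^{(\tau)}$ followed by $\ell-r$ rounds under $p^{(\tau+1)}$, minus $P_\ell(p^{(\tau)})$. Thus $E_\ell=0$. Put $E=\sum_{r=1}^{\ell-1}E_r$.

A straddling window has $u=\tau-i+1\in\{1,\dots,\ell\}$ rounds before the change. The bias of $U_{i,s}$ is $E_u$ if $u\le s$, and $E_{u-1}$ otherwise. Summing over $u$ gives $E+E_s$. The total bias contributed by $\tau$ is therefore

$$\ell E-\sum_{s=1}^{\ell-1}(E+E_s)=0 .$$

Only a change time with $\tau<\ell$ or $\tau>N-\ell$ can be missing some of its windows, and there is at most one of each kind. At most $2\ell$ windows remain uncancelled. Each coordinate of $\widehat H$ thus has bias at most $2\ell(2\ell-1)/(N-\ell)\le8\ell^2/N$.

Changing one round moves a coordinate by at most $(\ell+1)(2\ell-1)/(N-\ell)\le8\ell^2/N$. By McDiarmid's inequality, the coordinate deviates from its mean by more than $y$ with probability at most $2\exp(-Ny^2/(32\ell^4))$. Take $y=6\ell^2\sqrt{\log(2G/\alpha)/N}$, apply a union bound, and add the errors over the $G$ coordinates. □

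### 6.2 Separation of Tampered and Untampered Configurations

The main estimate is the following. Its proof is in Appendices A.3–A.4.

**Proposition 8.** *Let $x$ be generic. As $\ell\to\infty$, uniformly over $\tilde z$ with $\delta\le1$,*

$$\delta\le e^{o(\Lambda(\ell))}\big(d_\ell(\tilde z)+\delta^2+e^{-\Lambda(\ell)}\big).$$

The idea is that nearly equal mixtures yield a function that increases by about $\tilde x_i-x_i$ over a step of length $x_i$. At first this is known only at about $\kappa\ell^D$ starting points. Interpolation extends it to an interval. The average slopes for the different step lengths must then agree, which forces $\tilde x$ to be nearly parallel to $x$.

**Theorem 9 (Separation).** *Let $x$ be generic and $\eta\in(0,1)$. For all large $\ell$,*

$$\delta\ge e^{-(1-\eta)\Lambda(\ell)}\quad\Longrightarrow\quad d_\ell(\tilde z)\ge e^{-(1-\eta^2)\Lambda(\ell)} .$$

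*Proof.* First suppose that $\delta$ is small. Let $\ell'$ be the largest integer with $\Lambda(\ell')\le\log(1/\delta)/(1-\eta)$. Then $\ell'\le\ell$, and $\Lambda(\ell')\sim\log(1/\delta)/(1-\eta)$ as $\delta\to0$. Proposition 8 at $\ell'$ gives

$$\delta\le\delta^{-o(1)}\big(d_{\ell'}+\delta^2+\delta^{1/(1-\eta)-o(1)}\big).$$

Hence there is $\delta_0=\delta_0(\eta)>0$ such that $\delta\le\delta_0$ implies $d_\ell\ge d_{\ell'}\ge\delta^{1+\eta}$. This proves the claim in that range.

Now suppose $\delta\ge\delta_0$. The open cone $\{n:\langle n,x\rangle<0<\langle n,\tilde x\rangle\}$ contains $\tilde x-x$, so it contains an integer vector. By compactness, there are finitely many integer vectors and a constant $c>0$ such that, for every such $\tilde x$, one of them satisfies $\langle n,x\rangle<0$ and $\langle n,\tilde x\rangle\ge c$.

Choose a table $v$, of some fixed order $\ell_1$, such that $v$ and all these $v+\hat n$ have positive entries. By (2), the difference $p^{v+\hat n}-p^v$ is at most zero for every setting for $z$. For every visible setting for $\tilde z$, it is at least $\rho^{m\ell_1}(e^{\rho c}-1)$. Thus $d_\ell$ is bounded below by a positive constant for $\ell\ge\ell_1$. □

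### 6.3 Proof of Theorem 2

*Lower bound on $\delta^\star$.* Take a small box $K$ around a plain setting that satisfies the visibility inequalities strictly. For small $\delta$, all its settings for $\tilde z$ are $\rho$-visible.

Let $\delta=e^{-(1+\eta)\Lambda(L)}$. A test with FPR at most $\alpha$ flags the random tampered schedule of Theorem 5 with probability at most $\alpha<1-\alpha$. The same then holds for some fixed tampered schedule. Hence $\delta^\star\ge e^{-(1+\eta)\Lambda(L)}$.

With one constant $\omega\in K$, the transcript laws for $z$ and $\tilde z$ have KL divergence $O(N\delta^2)$. By Pinsker's inequality, their total variation distance is below $1-2\alpha$ when $\delta=c/\sqrt N$ with $c$ small. Hence also $\delta^\star\ge c/\sqrt N$.

*Upper bound on $\delta^\star$.* Let $X=\min\{\Lambda(L),\frac12\log N\}$, and let $\ell$ be the largest integer with $\Lambda(\ell)\le X$. Then $\ell\le L$ and $\Lambda(\ell)\sim X$. Also $\ell=o(\log N)$, so $r_N=N^{-1/2+o(1)}$. If $\delta\ge e^{-(1-\eta)\Lambda(\ell)}$, then for large $L$ and $N$, Theorem 9 gives

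$$d_\ell\ge N^{-(1-\eta^2)/2}>2r_N .$$

Theorem 7 now yields $\delta^\star\le e^{-(1-\eta)\Lambda(\ell)}$. Since $\eta$ was arbitrary, the theorem follows. □

## 7 Conclusion

On fixed probes with generic logits, and against visible tampering, the requirement of constant sampling parameters can be weakened to a hold time of $L_c(N)$ rounds without changing the detection exponent. No test achieves this when the hold time is shorter by a constant factor.

The lower bound does not cover auditors who keep adding prompts or who inspect later tokens. The test assumes exact reference logits, a common setting within each round, and a schedule that does not react to the responses. Its constants are large, and we make no claim about its practical cost. It remains open to find the resolution against reactive schedules, and the hold time needed for the rate $O(N^{-1/2})$ with no subpolynomial loss.

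## A Deferred Proofs

### A.1 Proof of Lemma 4

Let $\Phi=Z\sum_vc_vf_v$, which is a sum of exponentials in $\omega$. Choose $v^*$ maximizing $|c_v|$. Let $M\sim\kappa L^D$ be the largest fibre size, put $J=M+kmL$, and let $h$ be the shortest side of $K$ divided by $2J$.

Apply the following commuting operators to $\Phi$.

1. For each $t\ge2$ and each $s\in\{0,\dots,mL\}\setminus\{s_t(v^*)\}$, apply $\mathsf S_t-e^{hs}$, where $\mathsf S_t$ shifts $b_t$ by $h$.
2. For each of the $r<M$ other tables $v$ in the fibre of $v^*$, apply $\mathsf S_\beta-e^{h\langle v,z\rangle}$, where $\mathsf S_\beta$ shifts $\beta$ by $h$.

Every exponential is an eigenfunction of these operators. The first family annihilates all terms outside the fibre of $v^*$. The second annihilates all remaining terms except that of $v^*$.

All the numbers $hs$ and $h\langle v,z\rangle$ are $O(hL)=O(1)$. Each operator therefore has coefficients whose absolute sum is at most a constant $C$. Its eigenvalue on the surviving term has absolute value at least $ch$ in the first family, and at least $ch|\langle v^*-v,z\rangle|$ in the second.

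By Lemma 1, the $i$-th nearest value $\langle v,z\rangle$ in the fibre is at distance at least $ig_L/2$ from $\langle v^*,z\rangle$. For large $L$, the product $\Pi$ of the absolute eigenvalues thus satisfies

$$\Pi\ge(ch)^{kmL}(chg_L/2)^r\,r!\ \ge\ (ch)^{kmL}(c'g_L)^r(r/J)^r\ \ge\ (ch)^{kmL}(c'g_L)^Me^{-J}.$$

We used $r!\ge(r/e)^r$, $c'g_L<1$ and $(r/J)^r\ge e^{-J}$. Now $M\log(1/g_L)\sim\Lambda(L)$, while $J$ and $L\log L$ are $o(\Lambda(L))$. Hence $\Pi\ge e^{-(1+o(1))\Lambda(L)}$.

Let $K'$ be the box at the lower corner of $K$ with half its side lengths. There are at most $J$ operators, so all shifted points of $K'$ stay in $K$. On $K$, the surviving exponential is at least $e^{-O(L)}$. Integrating over $K'$ gives

$$|c_{v^*}|\,\Pi\,e^{-O(L)}\operatorname{vol}(K')\le C^J\int_K|\Phi| .$$

Since $Z\le e^{O(L)}$ on $K$ and $C^J=e^{o(\Lambda(L))}$, the lemma follows. □

### A.2 Proof of Theorem 6

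**(i)** Let $\mathcal C$ consist of all nonempty finite combinations, with positive weights, of the vectors $(Z(\omega)f_v(\omega))_v$ for $\omega\in\Omega$. Define $\tilde{\mathcal C}$ from $\tilde z$ likewise. Suppose these convex cones are disjoint. Then some $c\ne0$ separates them, so

$$\Phi=Z\sum_vc_vf_v\le0\qquad\text{and}\qquad\tilde\Phi=\tilde Z\sum_vc_v\tilde f_v\ge0\qquad\text{throughout }\Omega.$$

Among the tables with $c_v\ne0$, keep those whose column sums $(s_2,\dots,s_k)$ are lexicographically largest. They lie in one fibre. By hypothesis, a single one of them, $v^*$, is the unique maximizer of both $\langle v,z\rangle$ and $\langle v,\tilde z\rangle$.

Fix $\beta$ so large that this fibre's contributions to $\Phi$ and to $\tilde\Phi$ both have the sign of $c_{v^*}$. Set $b_t=u(mL+1)^{k-t}$ for $t\ge2$ and let $u\to\infty$. The fibre then dominates, so $\Phi$ and $\tilde\Phi$ are nonzero with the same sign. This is a contradiction.

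The cones therefore meet. Absorbing $Z$ and $\tilde Z$ into the weights, we obtain positive $w_a,\tilde w_a$ with

$$\sum_aw_af_v(\omega_a)=\sum_a\tilde w_a\tilde f_v(\tilde\omega_a)\qquad\text{for all }v.$$

Summing over transcripts gives $\sum w_a=\sum\tilde w_a$. Dividing by this total yields the two mixtures.

**(ii)** After replacing $n$ by $-n$ if necessary, there are tables $v$ and $v+\hat n$ with $\langle n,x\rangle<0<\langle n,\tilde x\rangle$. By (2), $f_{v+\hat n}<f_v$ and $\tilde f_{v+\hat n}>\tilde f_v$ throughout $\Omega$. Mixing preserves both inequalities. □

### A.3 An Interpolation Lemma

An untampered provider may use arbitrarily large $\beta$, so the functions we must interpolate have no useful derivative bounds. The next lemma needs bounds only on their negative terms.

**Lemma 10.** *Let $W(\lambda)=\sum_aw_ae^{\beta_a\lambda}$ be a finite sum with all $\beta_a\ge0$. Suppose the terms with $w_a<0$ have $\beta_a\le B'$ and total absolute weight at most $S$. Let $\lambda_0<\dots<\lambda_M$ lie in $[-R,R]$, with $M\ge1$ and gaps at least $g$. If $|W(\lambda_r)|\le\varepsilon$ for all $r$, then on $[\lambda_0,\lambda_M]$,*

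$$|W|\le\varepsilon\Big(\frac{4eR}{gM}\Big)^M+2Se^{B'R}\Big(\frac{2eB'R}M\Big)^M .$$

*Proof.* Square brackets denote divided differences. Their explicit formula gives

$$|W[\lambda_0,\dots,\lambda_r]|\le\sum_{i=0}^r\frac{\varepsilon}{g^r\,i!\,(r-i)!}=\frac{\varepsilon(2/g)^r}{r!}.\tag{3}$$

Write $W=W_+-W_-$ according to the signs of the weights. The $M$-th derivatives of $W_\pm$ are nonnegative and nondecreasing. The Hermite–Genocchi formula expresses a divided difference of order $M$ as $1/M!$ times the average of the $M$-th derivative over convex combinations of the nodes. These divided differences of $W_\pm$ are therefore nonnegative and nondecreasing in each node. For $\lambda\le\lambda_M$, it follows that

$$\begin{aligned}|W[\lambda_0,\dots,\lambda_{M-1},\lambda]|&\le(W_++W_-)[\lambda_0,\dots,\lambda_M]\\&=(W+2W_-)[\lambda_0,\dots,\lambda_M]\\&\le\frac{\varepsilon(2/g)^M+2S(B')^Me^{B'R}}{M!}.\end{aligned}\tag{4}$$

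Newton's formula is

$$W(\lambda)=\sum_{r<M}W[\lambda_0,\dots,\lambda_r]\prod_{i<r}(\lambda-\lambda_i)+W[\lambda_0,\dots,\lambda_{M-1},\lambda]\prod_{i<M}(\lambda-\lambda_i).$$

Inserting (3), (4) and $|\lambda-\lambda_i|\le2R$ gives

$$|W(\lambda)|\le\varepsilon\sum_{r\le M}\frac{(4R/g)^r}{r!}+\frac{2Se^{B'R}(2B'R)^M}{M!}.$$

Since $4R/g\ge M$, the sum is at most $(4R/(gM))^Me^M$. The bound $M!\ge(M/e)^M$ finishes the proof. □

### A.4 Proof of Proposition 8

Write $\Lambda=\Lambda(\ell)$ and $\Delta=\tilde x-x$. Take any $H=\sum_a\pi_aP_\ell(p_a)\in\mathcal H_\ell$ and any $\tilde H\in\mathcal T_\ell$, and put $\varepsilon=\|H-\tilde H\|_1$.

In a visible setting, each coordinate of $\beta\tilde x$ is the logarithm of a cross-ratio of four probabilities in $[\rho,1]$. Hence $\beta\le B:=2\sqrt D\log(1/\rho)$.

**Reduction to two functions of one variable.** By Lemma 1, some fibre has $M+1\sim\kappa\ell^D$ tables with all entries at least $2$. Fix one of them, $v$, and write them all as $v+\hat n$ with $n\in\mathcal N$. Define

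$$A(\lambda)=\sum_a\pi_a\,p_a^{\,v}\,e^{\beta_a\lambda},$$

and define $\tilde A$ from $\tilde H$ likewise. Both have nonnegative coefficients with sum at most one. The exponents of $\tilde A$ lie in $[\rho,B]$, and its coefficients sum to at least $\rho^{m\ell}$. With $R=\sqrt D\,\ell+2$, it follows that on $[-R,R]$,

$$e^{-O(\ell)}\le\tilde A'\le e^{O(\ell)},\qquad0\le\tilde A''\le e^{O(\ell)}.\tag{5}$$

Suppose that $n$ lies in $\mathcal N$, or differs from a member of $\mathcal N$ by $\pm1$ in one coordinate. Then $v+\hat n$ has positive entries. By (2), a transcript with this table has probability $A(\langle n,x\rangle)$ under $H$ and $\tilde A(\langle n,\tilde x\rangle)$ under $\tilde H$. These probabilities differ by at most $\varepsilon$.

Put $Q=(A-\tilde A)/\tilde A'$, a continuous function on $\mathbb R$. Expanding $\tilde A$ to first order at $\langle n,x\rangle$ and using (5), we obtain for all these $n$

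$$\big|Q(\langle n,x\rangle)-\langle n,\Delta\rangle\big|\le e^{O(\ell)}(\varepsilon+\delta^2).\tag{6}$$

**Extension to an interval.** Index the $D$ coordinates by $i$. Set $(y_i,u_i)=\pm(x_i,\Delta_i)$, with the sign chosen so that $y_i\ge0$. Define

$$W_i(\lambda)=\tilde A'(\lambda)\tilde A'(\lambda+y_i)\big[Q(\lambda+y_i)-Q(\lambda)-u_i\big].$$

Let $\lambda_0<\dots<\lambda_M$ be the numbers $\langle n,x\rangle$ for $n\in\mathcal N$. Their gaps are at least $g_\ell$. Applying (6) to $n$ and to its neighbour in the chosen direction gives

$$|W_i(\lambda_r)|\le e^{O(\ell)}(\varepsilon+\delta^2)\qquad(0\le r\le M).$$

To check the sign hypothesis of Lemma 10, expand

$$\begin{aligned}W_i(\lambda)={}&\big[A(\lambda+y_i)\tilde A'(\lambda)-A(\lambda)\tilde A'(\lambda+y_i)\big]\\&-\big[\tilde A(\lambda+y_i)\tilde A'(\lambda)-\tilde A(\lambda)\tilde A'(\lambda+y_i)\big]-u_i\tilde A'(\lambda)\tilde A'(\lambda+y_i).\end{aligned}$$

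The second line has exponents at most $2B$ and total absolute weight $O(1)$. In the first line, terms $we^{\beta\lambda}$ of $A$ and $\tilde we^{\tilde\beta\lambda}$ of $\tilde A$ contribute

$$w\tilde w\,\tilde\beta\,\big(e^{\beta y_i}-e^{\tilde\beta y_i}\big)\,e^{(\beta+\tilde\beta)\lambda}.$$

This is negative only if $\beta<\tilde\beta\le B$. All negative terms of $W_i$ therefore have exponent at most $2B$, and their total weight is $O(1)$, however large the exponents of $A$ may be.

Apply Lemma 10 with $B'=2B$. Since $R/(g_\ell M)=\ell^{o(1)}$ and $R/M=\Theta(\ell^{1-D})$,

$$\Big(\frac{4eR}{g_\ell M}\Big)^M=e^{o(\Lambda)},\qquad\Big(\frac{4eBR}M\Big)^M=e^{-(1+o(1))\Lambda}.$$

Also $\lambda_M-\lambda_0\ge Mg_\ell\ge1$ for large $\ell$. Dividing by $\tilde A'(\lambda)\tilde A'(\lambda+y_i)$ and using (5), we find that for every $i$ and every $\lambda\in[\lambda_0,\lambda_0+1]$,

$$|Q(\lambda+y_i)-Q(\lambda)-u_i|\le\xi,\qquad\xi:=e^{o(\Lambda)}\big(\varepsilon+\delta^2+e^{-\Lambda}\big).\tag{7}$$

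**Comparison of two step lengths.** For any two coordinates $i$ and $j$,

$$\int_{\lambda_0}^{\lambda_0+y_j}\big[Q(\lambda+y_i)-Q(\lambda)\big]d\lambda=\int_{\lambda_0}^{\lambda_0+y_i}\big[Q(\lambda+y_j)-Q(\lambda)\big]d\lambda .$$

Indeed, if $F'=Q$, both sides equal $F(\lambda_0+y_i+y_j)-F(\lambda_0+y_i)-F(\lambda_0+y_j)+F(\lambda_0)$. Since $0\le y_i,y_j\le1$, inequality (7) gives

$$|x_j\tilde x_i-x_i\tilde x_j|=|y_ju_i-y_iu_j|\le2\xi .$$

By Lagrange's identity and $\delta\le1$,

$$\sum_{i<j}(x_j\tilde x_i-x_i\tilde x_j)^2=1-\langle x,\tilde x\rangle^2=\delta^2\Big(1-\frac{\delta^2}4\Big)\ge\frac34\delta^2 .$$

Thus $\delta=O(\xi)$. All constants are independent of $H$ and $\tilde H$, so taking the infimum over them replaces $\varepsilon$ by $d_\ell(\tilde z)$. □
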